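# On the Time Needed to Learn Bounded-Width Branching Programs: Lower Bounds from LPN and LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove conditional lower bounds on the time needed to PAC-learn read-once branching programs of constant width, with no restriction on the hypothesis. We first show that a deterministic width-5 program can simulate learning parity with noise (LPN), with an error that is exponentially small in a power of the inverse noise rate. Consequently, if LPN is subexponentially hard at some inverse-polynomial noise rate, then learning width-5 programs of length $l$ from noiseless, uniformly distributed examples takes time $2^{l^{\Omega(1)}}$. DNF can be learned from such examples in quasi-polynomial time. We then consider distribution-free learning. If learning with errors (LWE) in dimension $n$, with a fixed polynomial modulus and noise, takes time $2^{n^{1-o(1)}}$, then for every $\epsilon>0$ there is a constant width at which learning takes time $2^{l^{1-\epsilon}}$. Exhaustive search takes time $2^{O(l)}$.

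## 1 Introduction

A width-$w$ branching program reads its input once, from left to right, and remembers only one of $w$ states. Ergün, Kumar and Rubinfeld [17] studied how the difficulty of learning these programs depends on $w$. They gave an efficient algorithm for width 2 and reduced the learning of DNF to width 3. They also raised two questions. Is there a class of deterministic automata that is hard to learn under the uniform distribution, perhaps because it simulates parity with noise? And are narrow programs, in particular those of width 3, provably harder to learn than DNF?

A superpolynomial lower bound cannot separate a class from DNF. Polynomial-size DNF on $l$ variables can be learned in time $l^{O(\log l)}$ under the uniform distribution [31], and in time $2^{\tilde O(l^{1/3})}$ under any distribution [24]. In this paper we exceed both bounds at constant width, under standard assumptions about noisy linear equations.

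Our main result is a simulation of parity with noise in width 5. There is a constant $C$ such that LPN samples of noise rate $d^{-C}$ can be converted, in polynomial time, into examples for a width-5 permutation program. Each example is within statistical distance $2^{-d}$ of a uniform input with its correct label. The reduction is unconditional. It has three consequences for learning width 5 under the uniform distribution (Corollary 10).

- If LPN is subexponentially hard at some noise rate $n^{-\delta}$, then learning takes time $2^{l^{\Omega(1)}}$, however many examples are available.
- To exclude polynomial time, it suffices that LPN be polynomially hard at a certain inverse-polylogarithmic noise rate.
- If LPN at noise rate $\eta\ge n^{-1/2}$ takes time $2^{\Omega(\eta n/\log n)}$, then a learner with quasi-polynomially many examples needs time $2^{l/\mathrm{polylog}(l)}$.

The difficulty is that the reduction has only noisy equations, while the learner may draw exponentially many examples and expects every label to be right. We mix the equations by an invertible matrix, so that one error changes many positions of the example. The changed positions spell out a Barrington program that undoes the effect of the errors, including the errors that fall on the correcting machinery itself.

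Our second result concerns arbitrary distributions. Assuming that LWE is nearly exponentially hard, for every $\epsilon>0$ some constant width requires time $2^{l^{1-\epsilon}}$ (Theorem 12).

We do not obtain these bounds for widths 3 and 4, and our reduction does not cover LPN with a constant noise rate.

## 2 Related Work

Automata can be learned in polynomial time with membership and equivalence queries [2]. From random examples alone, width 5 is cryptographically hard in the distribution-free model. This follows from [22], Barrington's theorem [6], and the reduction of [28] that repeats the input. These steps increase the length by a large polynomial, which weakens the exponent of the lower bound. Repeating the input also destroys uniformity. For that reason, the uniform-distribution hardness of formulas [23] does not carry over to read-once programs. Neither do the constructions of weak and strong pseudorandom functions in $NC^1$ from LPN with inverse-polynomial noise ([15], [16]).

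The learnability of automata under the uniform distribution was raised by Pitt [27]. Daniely and Vardi [14] excluded polynomial time for automata with $l^\epsilon$ states, assuming local pseudorandom generators with polynomial stretch. Statistical-query lower bounds for permutation automata with a growing number of states appear in [18]. Learning with rounding [5] gives read-once programs whose width grows with the modulus.

Some conjectured weak pseudorandom functions are computable by read-once programs of constant width, notably the modulo-6 candidate of [10] and the variable-density candidate of [11]. Their conjectured security would give strong lower bounds directly, but these conjectures were introduced together with the candidates. In [12], functions with alternating moduli are related to LWE for large moduli, and constant moduli are left open. Our bounds start from ordinary LPN and LWE.

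The technique closest to Section 4 is that of Golowich, Moitra and Rohatgi [19], which builds on [3]. They take linear combinations of LPN samples to produce small batches with weakly dependent noise. We also use Barrington's construction, a sketch based on the codes of Kautz and Singleton [21], and an even-odd acceptance rule in the style of von Neumann [26]. Section 5 follows the approach of [22] with Regev's cryptosystem [30], as was done for halfspaces in [25]. It combines redundant digits [4] with the register programs of [7] and [13], and uses a table in the spirit of [29].

## 3 Definitions

Let $\mathcal W_w$ be the class of width-$w$ branching programs. A program of length $l$ has $w$ states, a start state and a set of accepting states. Stage $i$ applies one of two maps to the state, according to the $i$-th input bit. In a *permutation program* all these maps are permutations. A program can be lengthened by stages that ignore their input.

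A learner receives independent labeled examples and outputs an arbitrary hypothesis. Its running time includes one evaluation of the hypothesis. It has *accuracy* $a$ if, for every target, its hypothesis is correct on a fresh example with overall probability at least $a$. A PAC learner with error and confidence parameters $1/10$ has accuracy above $4/5$.

Logarithms are to base 2, $|e|$ is the Hamming weight of $e$, and distance between distributions is total variation distance. Algorithms may toss coins of rational bias. We allow the distinguishers in our assumptions to be non-uniform, so that the lower bounds hold at every large length.

### 3.1 Noisy Linear Equations

A sample of $\mathrm{LPN}(n,\eta)$ is a vector $u=(a,\langle a,s\rangle+e)\in\mathbb F_2^{n+1}$. Here $a$ is uniform, $e=1$ with probability $\eta$, and the uniform secret $s$ is shared by all samples [8]. We take $1/\eta$ to be an integer. Writing $\sigma=(s,1)$, the vector $u$ is uniform subject to $\langle\sigma,u\rangle=e$.

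A distinguisher may draw as many samples as its time permits. Its *advantage* is the difference between its acceptance probabilities on these samples and on uniform vectors. The following is the subexponential form of the usual low-noise assumption (see [1], [15]).

**Assumption A** *There are constants $\delta,\beta\in(0,1)$ such that, for all large $n$, no algorithm running in time $2^{n^\beta}$ has advantage $2^{-n^\beta}$ for $\mathrm{LPN}(n,1/\lceil n^\delta\rceil)$.*

For LWE, let $q$ be a prime in $[n^3,2n^3]$. A sample is $(a,\langle a,s\rangle+e)\in\mathbb Z_q^{n+1}$, where $a$ and $s$ are uniform and $e$ is a rounded Gaussian of standard deviation $n$. The distinguisher receives only $2(n+1)\lceil\log q\rceil$ samples.

**Assumption B** *For every $\epsilon>0$ and all large $n$, no algorithm running in time $2^{n^{1-\epsilon}}$ has advantage $1/10$ for this problem.*

The best known algorithms take time $2^{\Theta(n)}$. Regev [30] gave a quantum reduction to this problem from approximating the shortest vector length within a polynomial factor in worst-case lattices of the same dimension.

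### 3.2 The Target Automata

Let $G=A_5$, with products read from left to right. Let $\mathcal I$ be the set of its 15 involutions. This set generates $G$ and is closed under conjugation. Let $g_1,g_2,\ldots$ list $\mathcal I$ repeatedly, with period 15. For $z\in\mathbb F_2^T$ and $\vec x=(x_1,\ldots,x_T)\in(\mathbb F_2^{n+1})^T$, define
$$f(z)=g_1^{z_1}\cdots g_T^{z_T},\qquad F_\sigma(\vec x)=f(\langle\sigma,x_1\rangle,\ldots,\langle\sigma,x_T\rangle).$$

A width-5 permutation program of length $(n+1)T$ applies $F_\sigma(\vec x)$ to its state. On bit $i$ of block $x_t$, it applies $g_t$ if this bit and $\sigma_i$ are both 1, and otherwise does nothing. Thus the program is a sequence of parity automata on the same five tracks.

We will use the following identity three times. If $a_t,c_t\in G$ and $A_t=a_1\cdots a_t$, then
$$\prod_{t=1}^{T}(a_tc_t)=\Big(\prod_{t=1}^{T}A_tc_tA_t^{-1}\Big)A_T. \tag{1}$$

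A *word* in the variables $y_1,\ldots,y_K$ is a sequence $W$ of *letters* $(c,b)\in\mathcal I\times[K]$. Its value $W(y)$ is the ordered product of the elements $c^{y_b}$. We need Barrington's theorem [6] in the following form. Circuits have fan-in two, and elements of $G$ are encoded by six bits.

**Claim 1** *If $\phi:\{0,1\}^K\to G$ has a circuit of depth $D$ and $\phi(0)=1$, then $\phi$ is the value of a word of length $2^{O(D)}$. The word can be found in time $\mathrm{poly}(K,2^D)$.*

**Proof:** For each gate $\psi$ and each $c\in G$, we express $c^{\psi(y)}$ as a product of constants and factors $a^{y_b}$. Negation is handled by $c^{1-\psi}=c\,(c^{-1})^\psi$. Conjunction is handled by $[a,a']^{\psi\wedge\psi'}=[a^\psi,a'^{\psi'}]$, since every element of $G$ is a product of boundedly many commutators. Each level multiplies the length by a constant.

Now write $\phi(y)=\prod_{c\in G}c^{[\phi(y)=c]}$, and move all constants to the right using (1). Their product is $\phi(0)=1$. Finally, write each remaining $a$ as a product of boundedly many involutions. □

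## 4 Width-5 Automata

In this section we reduce LPN to learning $\mathcal W_5$ under the uniform distribution. Throughout, $d$ is a sufficiently large integer, the number of errors to be tolerated in one example. The number of blocks $T=d^{O(1)}$ is fixed in Section 4.3.

### 4.1 The Simulation Algorithm

The algorithm **Simulate** (Figure 1) turns $T$ LPN samples into one labeled example. It first chooses a vector $z$ of intended values for the parities $\langle\sigma,x_t\rangle$. It then mixes the samples by an invertible matrix $M_z$.

```
Simulate(u_1, ..., u_T)
  z = Choose()
  for t = 1 to T do
    x_t = sum over t' of M_z[t,t'] u_t'
    add z_t to the last coordinate of x_t
  return the example (x_1, ..., x_T) with label f(z)
```

Figure 1: Simulating a Noiseless Example

If the samples have error vector $e$, the true parities are $z+M_ze$. We therefore need two properties. The label must be right, that is, $f(z+M_ze)=f(z)$. This is arranged in Sections 4.2 and 4.3. Also, $z+M_ze$ must be uniform even though $M_z$ depends on $z$. This is the task of **Choose**, given in Section 4.4.

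### 4.2 The Correcting Words

The positions $1,\ldots,T$ will be divided into consecutive *regions* $0,\ldots,d$. When there are at most $d$ errors, some region is free of them. Every region carries a word that can correct the others, but only the first error-free region is switched on.

The switch is applied separately to each letter of the correcting word. As a result, the effect of an error in a region that is switched off has a short description that does not involve the correcting word. This is what keeps the construction from being circular.

We begin with a linear sketch of the errors. Let $p$ be a prime in $[2d^3,4d^3]$. A *sketch* is a $p\times p$ array of $d$-bit strings, viewed as a vector $y\in\mathbb F_2^K$ with $K=p^2d$. For $1\le t<2^d$, let $h_t$ be the polynomial over $\mathbb F_p$ whose coefficients are the binary digits of $t$. Let $S(t,r)$ be the sketch with the string $r$ in the cells $(\alpha,h_t(\alpha))$, $\alpha\in\mathbb F_p$, and zeros elsewhere. Let $\mathrm{List}(y)$ be the set of nonzero strings that occur in more than $p/2$ rows of $y$.

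**Claim 2** *Let $E$ be a set of at most $d$ positions, with distinct nonzero strings $r_t$, $t\in E$. If $y$ differs from $\sum_{t\in E}S(t,r_t)$ in at most $d$ bits, then $\mathrm{List}(y)=\{r_t:t\in E\}$.*

**Proof:** Discard row $\alpha$ if it contains an altered bit, or if $h_t(\alpha)=h_{t'}(\alpha)$ for distinct $t,t'\in E$. At most $d+\binom d2(d-1)<p/2$ rows are discarded. In every other row, the nonzero strings are exactly the $r_t$. □

A *record* is a $d$-bit string with four fields $(t,i,\gamma,\kappa)$, in this order, padded with zeros. They are a position $t\ge1$, a region $i$, an involution $\gamma$, and an index $\kappa$. The fields $t$ and $\kappa$ have $\lfloor d/3\rfloor$ bits each. Let $\mathrm{sel}(y)$ be the least region that is not the region field of a string in $\mathrm{List}(y)$, or 0 if there is none.

Comparison and counting have logarithmic-depth circuits. Hence we can mark, in depth $O(\log d)$, the first cell that holds each string of $\mathrm{List}(y)$. We can also compute $\mathrm{sel}(y)$ in this depth. We now construct three kinds of words, in order.

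*Leaves.* For each region $i$ and each letter $(c,b)$, Claim 1 gives a word $L_{i,c,b}$ of length $d^{O(1)}$ with
$$L_{i,c,b}(y)=\begin{cases}c^{y_b}&\text{if }\mathrm{sel}(y)=i,\\ 1&\text{otherwise.}\end{cases}$$
By appending pairs of equal letters, we ensure that every variable occurs at least $K$ times in every leaf. Let $V_0,\ldots,V_R$ list all prefixes of all leaves, including the empty word. Since $R=d^{O(1)}$, their indices fit in the field $\kappa$.

*The corrector.* For a record $r=(t,i,\gamma,\kappa)$, put
$$\Delta_r(y)=V_\kappa(y)\,\gamma\,V_\kappa(y)^{-1}.$$
Order $\mathrm{List}(y)$ lexicographically, and hence by position, ignoring strings whose fields are out of range. Let $\mathrm{Left}(y)$ be the ordered product of the $\Delta_r(y)$ over the listed records with region less than $\mathrm{sel}(y)$. Define $\mathrm{Right}(y)$ likewise for regions greater than $\mathrm{sel}(y)$, and set
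$$\mathrm{Fix}(y)=\mathrm{Left}(y)^{-1}\,\mathrm{Right}(y)^{-1}.$$

This function has depth $O(\log d)$. We evaluate all $V_\kappa(y)$ by balanced product trees, select the required value for each marked cell, sort the marked cells by computing their ranks, and multiply. Also $\mathrm{Fix}(0)=1$. By Claim 1, $\mathrm{Fix}$ is the value of a nonempty word of length $d^{O(1)}$.

*Templates.* The word $W_i$ is obtained from the word for $\mathrm{Fix}$ by replacing each letter $(c,b)$ with $L_{i,c,b}$. If $\mathrm{sel}(y)=i$, then $W_i(y)=\mathrm{Fix}(y)$. Otherwise every leaf of $W_i$ has value 1.

Let $\Lambda$ be the greatest length of a template, so that $K\le\Lambda\le d^{O(1)}$. All these words depend only on $d$ and can be built in time $d^{O(1)}$.

### 4.3 The Mixing Matrix

Give each region $15\cdot2^{17}\Lambda$ positions, and let $T$ be the total. Since $T=d^{O(1)}$, every position fits in the field $t$.

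For $z\in\mathbb F_2^T$, let $f_t=g_1^{z_1}\cdots g_t^{z_t}$ and
$$\gamma_t=f_{t-1}\,g_t\,f_{t-1}^{-1}=f_t\,g_t\,f_t^{-1}\in\mathcal I .$$
By (1), for every $v\in\mathbb F_2^T$,
$$f(z+v)=\Big(\prod_{t=1}^T\gamma_t^{v_t}\Big)f(z). \tag{2}$$

We place $W_i$ in region $i$ greedily, scanning from left to right. If the next unplaced letter is $(c,b)$ and $\gamma_t=c$, we place it at $t$ and set $b(t)=b$. At all other positions we set $b(t)=0$, with the convention $y_0=0$. Note that $b(t)$ *depends only on* $z_1,\ldots,z_{t-1}$. Call $z$ *good* if all templates are placed completely.

**Claim 3** *A uniform $z$ is good with probability at least $1-4^{-d}$.*

**Proof:** Divide a region into $2^{17}\Lambda$ windows of 15 positions. If $z$ is zero on a window, then $\gamma_t$ runs through all of $\mathcal I$ there, so a letter is placed if any remains. Each window is zero with probability $2^{-15}$, independently. The expected number of zero windows is $4\Lambda$. By the Chernoff bound, there are fewer than $\Lambda$ with probability at most $\exp(-\Lambda)$. Finally, $(d+1)\exp(-\Lambda)\le4^{-d}$. □

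If $z$ is not good, let $M_z$ be the identity. Suppose now that $z$ is good, and let $t$ lie in region $i$. The letters placed in this region up to and including $t$ form some complete leaves, followed by a possibly empty proper prefix $V_{\kappa(t)}$ of a leaf. The record of $t$ is $r_t=(t,i,\gamma_t,\kappa(t))$.

Let $P$ be the $T\times K$ matrix with $(Py)_t=y_{b(t)}$. Define a $K\times T$ matrix $Q$ in two steps.

1. Set column $t$ equal to $S(t,r_t)$.
2. For each $b\in[K]$, form the sum of the columns with $b(t)=b$. There are at least $K$ such columns. For each coordinate $j$ at which the sum is 1, flip bit $j$ of the $j$-th of these columns.

Each column has at most one bit flipped, and all the sums become zero. Thus $QP=0$. We set
$$M_z=I+PQ.$$
Over $\mathbb F_2$ we have $M_z^2=I+P(QP)Q=I$, so $M_z$ is invertible.

**Lemma 4** *If $z$ is good and $|e|\le d$, then $f(z+M_ze)=f(z)$.*

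**Proof:** Let $E$ be the support of $e$, and let $y=Qe$. By Claim 2, $\mathrm{List}(y)=\{r_t:t\in E\}$. Therefore region $\mathrm{sel}(y)$ contains no position of $E$. Since $(M_ze)_t=y_{b(t)}+e_t$, by (2) it suffices to show that
$$\prod_{t=1}^T\gamma_t^{y_{b(t)}}\gamma_t^{e_t}=1 .$$

Consider region $i$. Let $J_t$ be the product of the factors $\gamma_{t'}^{y_{b(t')}}$ over the positions $t'\le t$ of this region. By (1), the region contributes
$$\Big(\prod_{t\in E,\ t\text{ in region }i}J_t\gamma_tJ_t^{-1}\Big)\,W_i(y).$$
For $i=\mathrm{sel}(y)$, the first product is empty and the contribution is $\mathrm{Fix}(y)$. For any other $i$, all complete leaves have value 1. Then $W_i(y)=1$ and $J_t=V_{\kappa(t)}(y)$, so the region contributes the ordered product of its elements $\Delta_{r_t}(y)$, $t\in E$. The total is $\mathrm{Left}(y)\,\mathrm{Fix}(y)\,\mathrm{Right}(y)=1$. □

### 4.4 Making the Examples Uniform

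A uniform $z$ need not give a uniform $z+M_ze$. We compensate by biasing $z$.

For good $z$, column $t$ of $Q$ is determined by $t$ and its *tag* $(\gamma_t,\kappa(t),j)$, where $j$ is the flipped coordinate, or 0 if there is none. There are $B=15(R+1)(K+1)$ possible tags. Fix an integer constant $C$ with $4BT\le d^C$ for all large $d$. From now on assume $\eta\le d^{-C}$, and let $\theta=\eta/(1-\eta)$. Then $BT\theta\le1/3$, so
$$\sum_{j\ge1}\binom Tj(B\theta)^j\le\frac12. \tag{3}$$

Call a pair $(z,e)$ *regular* if either $e=0$, or $z$ is good and $|e|\le d$. Define
$$N(z',z)=\sum_{\substack{e\ne0:\ (z,e)\text{ regular}\\ z+M_ze=z'}}\theta^{|e|}.$$
The procedure **Back** in Figure 2 tries to undo one application of the noise.

```
Back(z')
  pick j in {1, ..., d} with probability binom(T,j) (Bθ)^j,
    and with the remaining probability return STOP
  pick a uniform e of weight j
  pick a uniform tag for each t with e_t = 1
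  y = sum of the j columns given by these positions and tags
  for t = 1 to T do
    compute b(t) from z_1, ..., z_{t-1}
    z_t = z'_t + e_t + y_{b(t)}
  if z is good and has the chosen tags then return z
  else return STOP

Choose()
  repeat
    pick z uniformly
    starting at z, iterate Back until it returns STOP
  until the number of calls that did not return STOP is even
  return the starting point z
```

Figure 2: Choosing the Intended Parities

**Claim 5** *On input $z'$, **Back** returns $z$ with probability exactly $N(z',z)$. It returns STOP with probability at least $1/2$.*

**Proof:** Each particular choice of $e$ and tags has probability $\theta^{|e|}$. Suppose that $e\neq0$, that $(z,e)$ is regular, and that $z+M_ze=z'$. The choice of $e$ with the true tags of $z$ gives $y=Qe$. Since $b(t)$ depends only on earlier coordinates, the loop recovers $z$, and the final test succeeds.

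Conversely, suppose a choice returns $z$. Then $z$ is good and the tags are those of $z$. Hence $y=Qe$ and $z'=z+e+Py=z+M_ze$. So the choices that return $z$ correspond one-to-one to the terms of $N(z',z)$. The second assertion follows from (3). □

**Lemma 6** *Let $z$ be the output of **Choose**. Let $e$ be independent of $z$, with independent coordinates that equal 1 with probability $\eta$. Then $(z,e)$ is regular with probability at least $1-3\cdot4^{-d}$. Conditioned on this event, $z+M_ze$ is exactly uniform.*

**Proof:** Let $\rho(z')$ be the probability that the walk from $z'$ makes an even number of steps. By Claim 5, $1/2\le\rho(z')\le1$. A walk is odd exactly when it makes one step and then an even number of steps. Therefore
$$\rho(z')+\sum_zN(z',z)\rho(z)=1. \tag{4}$$

**Choose** outputs $z$ with probability $\rho(z)/Z$, where $Z=\sum_z\rho(z)$. A given $e$ has probability $(1-\eta)^T\theta^{|e|}$. Separating the case $e=0$ and using (4),
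$$\Pr[(z,e)\text{ is regular and }z+M_ze=z']=\frac{(1-\eta)^T}{Z}\Big(\rho(z')+\sum_zN(z',z)\rho(z)\Big)=\frac{(1-\eta)^T}{Z}.$$
This does not depend on $z'$, which proves uniformity.

Since $\rho(z)/Z\le2\cdot2^{-T}$, Claim 3 shows that $z$ fails to be good with probability at most $2\cdot4^{-d}$. Also $\Pr[|e|>d]\le(T\eta)^{d+1}\le4^{-d}$. □

To bound the running time, we stop **Choose** and return 0 if $2d$ starting points are rejected or if some walk makes $3d$ steps. This happens with probability at most $4^{-d}+2d\cdot8^{-d}\le2\cdot4^{-d}$.

### 4.5 Correctness of the Algorithm

**Claim 7** *For uniform $z$, the element $f(z)$ is within distance $4^{-d}$ of uniform on $G$.*

**Proof:** Successive groups of 15 positions are independent steps of one fixed random walk on $G$. The support of a step contains the identity and the generating set $\mathcal I$. The walk is therefore irreducible and aperiodic, and its stationary distribution is uniform. After $T/15$ steps the distance is $2^{-\Omega(T)}$, and $T\ge d^2$. □

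**Theorem 8** *There is a constant $C$ such that, for every large $d$, there is a $T\le d^C$ with the following property. For all $n$ and all $\eta\le d^{-C}$, **Simulate** runs in time $\mathrm{poly}(n,d,\log(1/\eta))$, and:*

1. *On $T$ samples of $\mathrm{LPN}(n,\eta)$ with any secret $s$, its output is within distance $2^{-d}$ of $(\vec x,F_\sigma(\vec x))$, where $\vec x$ is uniform and $\sigma=(s,1)$.*
2. *On $T$ uniform vectors, its output is within distance $2^{-d}$ of a uniform $\vec x$ paired with an independent uniform element of $G$.*

**Proof:** Let $U$ and $X$ be the matrices with rows $u_t$ and $x_t$. For each $z$, the map from $U$ to $X$ is a bijection, because $M_z$ is invertible. The last coordinate of $\sigma$ is 1, so $X\sigma=z+M_zU\sigma$. We first analyze the algorithm without the cutoff in **Choose**.

In the first case, given $z$ and $e$, the matrix $U$ is uniform subject to $U\sigma=e$. Thus $X$ is uniform subject to $X\sigma=z+M_ze$. Condition on $(z,e)$ being regular. By Lemma 6, $X\sigma$ is uniform, and hence so is $X$. By Lemma 4, or trivially if $e=0$, the label is $f(z)=f(X\sigma)=F_\sigma(\vec x)$. The distance is therefore at most $3\cdot4^{-d}$.

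In the second case, $X$ is uniform and independent of $z$. The label $f(z)$ has the same distribution as in the first case. By Claim 7, it is within $4\cdot4^{-d}$ of uniform.

The cutoff adds at most $2\cdot4^{-d}$ in each case, and $6\cdot4^{-d}\le2^{-d}$. □

Thus distinguishing $m$ random examples of $F_\sigma$ from randomly labeled ones is as hard as LPN, up to a loss of $2m2^{-d}$ in advantage. In other words, $F_\sigma$ is a weak pseudorandom function, even when the whole permutation is revealed.

### 4.6 Required Learning Time

**Theorem 9** *Let $d$ be large, $\eta\le d^{-C}$ and $l\ge(n+1)d^C$. Suppose that width-5 permutation programs of length $l$ can be learned under the uniform distribution with accuracy $3/5+\epsilon$, using $m$ examples and time $\tau$. Then $\mathrm{LPN}(n,\eta)$ has a distinguisher with running time $\tau\cdot\mathrm{poly}(l,\log(1/\eta))$ and advantage at least $\epsilon-2(m+1)2^{-d}$. For width 6, the same holds with $1/2$ in place of $3/5$.*

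**Proof:** Take the program for $F_\sigma$, with start state 1 and accepting states $\{1,2\}$, and lengthen it to $l$ stages. Run **Simulate** $m+1$ times on fresh samples. Pad the examples with uniform bits, and replace each label by the bit saying whether it maps 1 into $\{1,2\}$. Run the learner for at most $\tau$ steps on the first $m$ examples, and accept if its hypothesis is correct on the last one.

On LPN samples, we accept with probability at least $3/5+\epsilon-(m+1)2^{-d}$. On uniform vectors, up to distance $(m+1)2^{-d}$, the last label is independent of everything else and equals 1 with probability $2/5$. We then accept with probability at most $3/5+(m+1)2^{-d}$.

For width 6, use the transitive action of $G$ on its six subgroups of order 5, with three accepting states. □

**Corollary 10** *The following hold for learning $\mathcal W_5$ under the uniform distribution, for all large $l$.*

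1. *Under Assumption A, there is a $c>0$ such that accuracy $3/5+2^{-l^c}$ requires time more than $2^{l^c}$. For $\mathcal W_6$, the same holds for accuracy $1/2+2^{-l^c}$.*
2. *If polynomial-time algorithms have negligible advantage for $\mathrm{LPN}(n,\lceil\log^2n\rceil^{-C})$, then no polynomial-time learner has accuracy $3/5+1/\mathrm{poly}(l)$.*
3. *Suppose that, for $3\le1/\eta\le\sqrt n$, advantage $1/10$ for $\mathrm{LPN}(n,\eta)$ requires time $2^{\Omega(\eta n/\log n)}$. Then accuracy $4/5$ from $m\ge1$ examples requires time $2^{\Omega(l/\log^{3C}(ml))}$.*

**Proof:** For the first part, take $n=\lfloor\sqrt l\rfloor-1$, $d=\lfloor n^{\delta/C}\rfloor$ and $c<\frac12\min(\beta,\delta/C)$. A learner running in time $2^{l^c}$ uses at most that many examples. Theorem 9 gives a distinguisher with time $2^{l^c}\mathrm{poly}(l)\le2^{n^\beta}$ and advantage at least $2^{-l^c-1}\ge2^{-n^\beta}$, a contradiction.

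For the second part, take the same $n$ and $d=\lceil\log^2n\rceil$. The loss $2(m+1)2^{-d}$ is then negligible.

For the third part, take $d=\lceil\log(ml)\rceil$, $\eta=d^{-C}$ and $n=\lfloor l/d^C\rfloor-1$. If $l\le2d^{3C}$, the bound is trivial. Otherwise $1/\eta\le\sqrt n$, and the distinguisher has advantage at least $1/5-4/l\ge1/10$. Hence $\tau\cdot\mathrm{poly}(l)\ge2^{\Omega(\eta n/\log n)}$. The polynomial factor can be absorbed, since $\eta n\ge\sqrt n$ and $l=O(n^{3/2})$. Finally, $\eta n/\log n=\Omega(l/d^{2C+1})$. □

The hypothesis of the third part is consistent with the known attacks, which take time $2^{O(\eta n)}$ by guessing noiseless equations and $2^{O(n/\log n)}$ by [9].

## 5 Automata of Larger Width

The exponent $c$ in Corollary 10 is small. In this section we show that, under Assumption B and for arbitrary distributions, the exponent tends to 1 as the width grows.

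### 5.1 Adding in Nearly Linear Length

The following lemma approximates a weighted sum modulo 1. The order in which the variables are read must not depend on the weights, since the weights will encode the secret.

**Lemma 11** *For each integer $k\ge50$ there is a width $w$ with the following property. For every $H$, one can compute in polynomial time a sequence $j_1,\ldots,j_L\in[H]$ with $L\le8kH^{1+3/\log k}$. For all reals $\omega_1,\ldots,\omega_H$, there is a program in $\mathcal W_w$ that, on input $(x_{j_1},\ldots,x_{j_L})$ with $x\in\{0,1\}^H$,*

- *accepts if $\sum_jx_j\omega_j$ is within $1/5$ of $1/2$ modulo 1, and*
- *rejects if this sum is within $1/5$ of 0 modulo 1.*

**Proof:** We represent a number modulo 1 as $\sum_{i=1}^Da_i(2k)^{-i}$, with digits $a_i\in\{0,\ldots,4k-1\}$. Here $D$ is least with $(2k)^D\ge100H$. Take a complete $k$-ary tree of height $h=\lceil\log_kH\rceil$. Leaf $j$ holds the first $D$ ordinary base-$2k$ digits of $x_j\omega_j\bmod1$. Unused leaves hold zero.

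At an internal node, let $s_i<4k^2$ be the sum of the $i$-th digits of its children, and let $s_{D+1}=0$. The digits of the node are
$$a_i=(s_i\bmod2k)+\lfloor s_{i+1}/2k\rfloor. \tag{5}$$
They lie in the permitted range and represent the sum of the children modulo 1. Truncation at the leaves changes the total by at most $1/100$. At the root, the digits after the first contribute at most $3/(2k)\le3/100$. Thus $a_1/2k$ is within $1/25$ of $\sum_jx_j\omega_j$ modulo 1. Since $1/5+1/25<1/4$, the first digit of the root determines the answer.

It remains to compute this digit. Let $\mathcal Z=\mathbb Z_{4k^2}$. A state consists of two registers $R_0,R_1\in\mathcal Z$ and a table $\Theta:\mathcal Z\to\mathcal Z$. The number $w$ of states depends only on $k$. We prove the following by induction on the height $h'$ of a node. For each of its digits and each $b\in\{0,1\}$, there is a permutation program of length at most $(8k)^{h'}$, which may reread variables, that adds this digit to $R_b$. It leaves the rest of the state unchanged, whatever the initial state is.

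At a leaf, one stage suffices. At an internal node, concatenating $k$ programs for the children gives a program $Y$ that adds $s_i$ to $R_{1-b}$. Its inverse $Y^{-1}$ has the same length. For any function $\phi:\mathcal Z\to\mathcal Z$, perform these steps.

1. Run $Y$, subtract $\Theta(R_{1-b})$ from $R_b$, and run $Y^{-1}$.
2. For every $a\in\mathcal Z$, add $\phi(a-R_{1-b})$ to $\Theta(a)$.
3. Run $Y$, add $\Theta(R_{1-b})$ to $R_b$, and run $Y^{-1}$.
4. Undo step 2.

Let $r$ be the initial value of $R_{1-b}$. In terms of the initial table, step 1 subtracts $\Theta(r+s_i)$ and step 3 adds $\Theta(r+s_i)+\phi(s_i)$. The net effect is to add $\phi(s_i)$ to $R_b$. The operations that read no input are permutations of the state, and we merge them into adjacent stages. The two terms of (5) together use at most $8k$ programs for children. This completes the induction.

Starting from the zero state, we obtain the first digit of the root in length at most $(8k)^h\le8kH^{1+3/\log k}$. The weights affect the transitions, but not the order in which variables are read. □

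### 5.2 The Distribution-Free Lower Bound

**Theorem 12** *Under Assumption B, for every $\epsilon\in(0,1)$ there is a constant $w$ such that, for all large $l$, distribution-free learning of length-$l$ programs in $\mathcal W_w$ with accuracy $2/3$ requires time more than $2^{l^{1-\epsilon}}$.*

**Proof:** Choose $k\ge50$ with $3/\log k\le\epsilon/4$, and take $w$ from Lemma 11. Let $n=\lceil l^{1-\epsilon/2}\rceil$ and $H=(n+1)\lceil\log q\rceil$. Since $(1-\epsilon/2)(1+\epsilon/4)<1$, the sequence in Lemma 11 has length at most $l$ when $l$ is large.

Suppose there is a learner with time $2^{l^{1-\epsilon}}$. We are given a $2H\times(n+1)$ matrix $U$ over $\mathbb Z_q$ whose rows are either LWE samples or uniform. To generate an example, choose $r\in\{0,1\}^{2H}$ and $\mu\in\{0,1\}$ uniformly, and form
$$v=r^{\mathsf T}U+(0,\ldots,0,\mu\lfloor q/2\rfloor).$$
Write $v$ as $H$ bits, repeat them in the order of Lemma 11, pad to length $l$, and attach the label $\mu$. Run the learner on such examples within its time bound, and accept if it predicts a fresh label correctly.

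Suppose the rows are LWE samples with errors $e_i$, and let $\sigma=(-s,1)$. The expectation of $\sum_i|e_i|$ is $O(n^2\log n)$, so this sum is at most $q/10$ with probability $1-o(1)$. In that case, for *every* $r$, the number $\langle\sigma,v\rangle/q$ is within $1/10+1/q<1/5$ of $\mu/2$ modulo 1. This number is a weighted sum of the bits of $v$, with weights that depend only on $s$. By Lemma 11, one program in $\mathcal W_w$ labels all possible examples correctly. Given $U$, the examples are independent and identically distributed. We therefore accept with probability at least $2/3-o(1)$.

Suppose $U$ is uniform. Since $q$ is prime, the maps $r\mapsto r^{\mathsf T}U$ form a universal hash family. By the leftover hash lemma [20], the pair $(U,r^{\mathsf T}U)$ is within $\frac12\sqrt{q^{n+1}/2^{2H}}=o(1)$ of uniform. The hypothesis depends only on $U$ and on randomness independent of the fresh example. We therefore accept with probability at most $1/2+o(1)$.

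The advantage exceeds $1/10$, and the running time is $2^{l^{1-\epsilon}}\mathrm{poly}(l)\le2^{n^{1-\epsilon/2}}$. This contradicts Assumption B. □

For fixed $w$ there are $2^{O(l)}$ programs of length $l$. By Occam's razor, searching for one that is consistent with $O(l)$ examples gives accuracy $2/3$ in time $2^{O(l)}$. Under Assumption B, this bound cannot be replaced by $2^{l^a}$ for any single $a<1$ that works at every constant width.

### 5.3 Relation to DNF

Polynomial-size DNF can be learned to constant error under the uniform distribution in time $l^{O(\log l)}$ [31]. Under Assumption A, Corollary 10 therefore separates width 5 from DNF. Indeed, no quasi-polynomial time reduction from learning $\mathcal W_5$ to learning DNF exists when both are taken under the uniform distribution.

For arbitrary distributions, polynomial-size DNF can be learned in time $2^{\tilde O(l^{1/3})}$ [24]. Under Assumption B, Theorem 12 with $\epsilon=1/2$ gives a fixed width that requires more time at the same input length. This second comparison does not exclude a reduction that increases the length polynomially.

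### 5.4 Open Questions

Our simulation uses the non-solvability of $A_5$, which is not available on fewer than five tracks. Do widths 3 and 4 also require time $2^{l^{\Omega(1)}}$ under the uniform distribution, given a standard assumption? Can Theorem 8 be proved for a noise rate that does not depend on $d$? Finally, does the nearly exponential bound of Theorem 12 hold at one fixed width, or under the uniform distribution?
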